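# Residual enrichment methods for Markov chains in higher dimensions: polynomial complexity for sparse rapidly mixing chains with low-rank stationary states

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we compute the stationary distribution of a sparse, generally nonreversible Markov chain with $n^d$ states, with a guaranteed error in total variation. We assume that the unfoldings of this one vector have rank $r$, up to a sufficiently small inverse-polynomial error. Nothing is assumed about the ranks of transient distributions or about small singular values, and no initial guess is needed. We propose a randomized algorithm whose cost is polynomial in $d$, $n$, $r$, the sparsity, the mixing time and the inverse accuracy. It uses the residual of the equation to choose the functions that are averaged over simulated trajectories. Its output is a nonlinear analogue of a tensor train, which can be evaluated and sampled in polynomial time. Under a stricter bound on the rank error, a second algorithm returns an ordinary tensor train of ranks at most $r$, with an extra factor $(2r)^{O(\log d)}$ in the cost. It also applies to sparse systems $x=Bx+y$ with entries of arbitrary sign, provided $B$ is a contraction in the 1-norm and $y$ can be evaluated and sampled.

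## 1 Introduction

The chemical master equation and the Fokker–Planck equation describe probability distributions of many variables. Their solutions are often close to tensors of low rank in the *tensor train* (TT) format [15, 12]. Some nonequilibrium stationary states have this structure exactly [3]. It is natural to ask whether a solution that has a short representation can also be found quickly.

Dolgov and Savostyanov [4] solve such equations by the *alternating minimal energy* (AMEn) method, which enriches the local bases with information from the global residual. They prove its global convergence for symmetric positive definite systems. For the master and Fokker–Planck equations they observe fast convergence and point out that their theory does not explain it. Their nonsymmetric estimate needs a positive definite symmetric part, and even then it can exceed one.

Later theory, including solvers with quasi-optimal ranks [2] and rank estimates for non-Hermitian systems [6], is also set in Hilbert norms. Markov problems, however, are well posed in the 1-norm. In high dimensions a Euclidean truncation can discard half of the probability, and the Euclidean condition number can be exponentially larger than the one in the 1-norm (Remark 1).

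Stochastic simulation [7] has no such difficulty, but it gives only samples, while a typical stationary probability is exponentially small. Tensor train sketching [10] recovers a distribution from samples when suitable sketch functions are supplied. In general, recovering a low-rank distribution from samples alone is at least as hard as learning parity with noise [14]. Kakade et al. [11] and Liu and Moitra [13] avoid this obstacle by using conditional probabilities or conditional samples. A nonreversible chain does not supply either of them directly. Time integration in a low-rank format is not a general remedy, since a chain may pass through distributions of exponential rank before it settles.

In this paper we show that samples and the residual together are sufficient. We start from the minimax interpretation of AMEn in [4, Sec. 4.3], where the residual acts as a test tensor. In the 1-norm the residual gives a *bounded* function that distinguishes the current approximation from the solution. Its restrictions can be averaged by simulation, and they reveal what is missing from the local bases. We obtain two methods.

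* A *cross method* returns a tensor train of ranks at most $r$ with error $\varepsilon$ in the 1-norm (Theorem 1). Its cost is polynomial apart from a factor $(2r)^{O(\log d)}$, and the admissible rank error is reduced by a factor of the same form. The solution may change sign. The number of sweeps is logarithmic in the condition number.
* An *alternating minimal entropy* method has polynomial cost in all parameters, including $r$, and admits an inverse-polynomial rank error (Theorem 2). It applies to probability vectors and returns a nonlinear representation.

As a result, a stationary distribution of low rank is computable in polynomial time for every sparse chain with polynomial mixing time (Theorem 3). We are not aware of an earlier result of this kind. The theorems concern new algorithms, not AMEn itself, and the polynomials have high degree.

Several ingredients are borrowed. Enlarging a basis by restrictions of a counterexample is the principle of Angluin's algorithm [1]. The cross method uses the maximum-volume principle [8] and the TT-cross formula [16], whose error has been analysed along a dimension tree in [18, 17]. Projection in relative entropy, as a way to stop the growth of errors along the train, is due to Liu and Moitra [13], which is the closest earlier work. Their analysis follows the true conditional distributions. We have no access to these, and instead carry the residual test backwards through the projections. Our update of predictors is the standard one from regularity and multicalibration arguments [19, 9].

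Section 2 fixes the notation and the assumptions. Sections 3 and 4 present and analyse the two methods. Section 5 applies them to master equations and to diagonally dominant systems.

## 2 Notations and definitions

We consider vectors indexed by $i=(i_1,\ldots,i_d)\in[n]^d$, with $n,d\ge2$. The *cut* $k$ splits $i=(u,w)$ into a prefix $u$ of length $k$ and a suffix $w$. The matrix $[x(u,w)]$ is the $k$-th *unfolding* of $x$. A tensor train of ranks $r_k$ is a vector
$$x(i)=X^{(1)}(i_1)\cdots X^{(d)}(i_d),\qquad X^{(k)}(a)\in\mathbb R^{r_{k-1}\times r_k},\quad r_0=r_d=1 .$$
For vectors and unfoldings, $\|\cdot\|_1$ is the sum of the moduli of all entries. The induced operator norm is $\|\cdot\|_{1\to1}$, and $e_a$ is the indicator of $a$.

A *test* is a function with values in $[-1,1]$. At a given cut, a *row test* depends on $u$ and a *column test* depends on $w$. For the unknown solution $x_\star$ we write
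$$\langle f\rangle=(f,x_\star)=\sum_i f(i)x_\star(i).$$

We use three assumptions. The first two are verified for concrete equations in Section 5.

* **(S) Sampling.** We can draw independent pairs $(i,z)$ with $|z|\le1$ and $\mathbb E[z e_i]=x_\star$.
* **(R) Residual test.** For every $x$ with known sum of entries there is a test $g_x$ such that
$$(g_x,x_\star-x)\ge\|x_\star-x\|_1/\kappa .$$
One value of $g_x$ is computed from at most $c$ entries of $x$ in $O(c)$ operations.
* **(L) Low rank.** Every unfolding of $x_\star$ is within $\delta$ of a matrix of rank at most $r$ in the norm $\|\cdot\|_1$.

The numbers $r\ge1$, $\kappa\ge1$ and the accuracy $0<\varepsilon<1$ are given. The cost counts draws and operations on real numbers, including $\exp$ and $\log$.

**Remark 1.** Let $\bar e$ be the uniform distribution and $x_\star=\frac12e_{(1,\ldots,1)}+\frac12\bar e$. Dropping the second term gives a relative Euclidean error of at most $n^{-d/2}$ and loses half of the mass. Next, let $P$ be the stochastic matrix of the shift $i\mapsto(i_2,\ldots,i_d,1)$, and let $A=I-(1-1/d)P$. The condition number of $A$ in the 1-norm is at most $2d$. However, $A^{-1}\bar e\ge\frac14e_{(1,\ldots,1)}$ entrywise, so the Euclidean condition number is at least $n^{d/2}/4$.

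Both algorithms have a precision parameter $\eta$ and use two random operations.

* An *estimate* is the average of a bounded function over fresh draws. It succeeds if its error is at most $\eta$.
* A *search* takes fresh draws from a distribution. Given an exceptional set fixed beforehand, it succeeds if some draw falls in this set or the set has probability at most $\eta$.

With $O(\eta^{-2}\log(1/p))$ draws, either operation fails with probability at most $p$. We bound the number of operations in a run without failures and choose $p$ by the union bound. The proofs therefore assume that all of them succeed.

## 3 Cross method with residual enrichment

### 3.1 Cross method in two dimensions

Fix a cut and a threshold $0<\tau\le1$. We keep lists of row tests $\phi_\alpha$ and column tests $\psi_\beta$ of the same length, initially empty. The symbol $[f,h]$ denotes an estimate of $\langle f\otimes h\rangle$, computed when first needed and then stored. Put
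$$M=\big([\phi_\alpha,\psi_\beta]\big),\qquad c(f)=[f,\psi]\,M^{-1},\qquad p(f,h)=[f,h]-c(f)\,[\phi,h].$$
The lists are changed by three *moves*.

1. *Deletion.* If $|(M^{-1})_{\beta\alpha}|>2/\tau$, remove $\phi_\alpha$ and $\psi_\beta$.
2. *Exchange.* If a row test $f$ is offered and $|c(f)_\alpha|>2$, replace $\phi_\alpha$ by $f$.
3. *Expansion.* If a pair $(f,h)$ is offered and $|p(f,h)|>2\tau$, append it.

Exchanges and expansions are attempted only when no deletion is possible.

**Lemma 1.** Let $2(r+1)^2(\eta+\delta)<\tau$. Whenever no deletion is possible, the lists have length at most $r$. For any sequence of offers, the number of moves is at most $(r+1)\log_2((r+1)/\tau)$.

*Proof.* By (L), $M$ differs from a matrix of rank at most $r$ by at most $\eta+\delta$ in each entry. If $M$ has order $r+1$, its smallest singular value is at most $(r+1)(\eta+\delta)$. Then some entry of $M^{-1}$ has modulus at least $(r+1)^{-2}(\eta+\delta)^{-1}>2/\tau$, so a deletion is possible. In particular, the order $l$ of $M$ never exceeds $r+1$.

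The scaled volume $|\det M|\,\tau^{-l}$ starts at one. The three moves multiply it by $\tau|(M^{-1})_{\beta\alpha}|$, $|c(f)_\alpha|$ and $|p(f,h)|/\tau$, respectively. Thus every move keeps $M$ invertible and more than doubles the volume. Since the entries of $M$ lie in $[-1,1]$, the volume is at most $((r+1)/\tau)^{r+1}$. ∎

### 3.2 Cross method in higher dimensions

A product of many oblique projections can have an exponentially large norm. To prevent this, we repeat the projection at some cuts with increasing thresholds.

Take a binary tree of height $D=\lceil\log_2d\rceil$ with leaves $1,\ldots,d$ in their natural order. Number its $N=2d-1$ nodes in post-order: left subtree, right subtree, root. Regard node $t$ as a mode of size $n_t=n$ if it is a leaf, and of size $n_t=1$ otherwise. Then $x_\star$ is a tensor with $N$ modes, and (L) still holds. The subtree of $t$ consists of consecutive modes $t^-+1,\ldots,t$. Set
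$$W=4r^2,\qquad \tau_t=\frac{\varepsilon}{\kappa n_t}(32W^4)^{-\operatorname{depth}(t)},\qquad \eta=\frac{\varepsilon}{2\kappa n^2W^3(32W^4)^D}. \tag{1}$$
Note that $\eta\le\tau_t/(2nW^3)$ for all $t$. Hence Lemma 1 applies when $\delta\le\eta$.

At each cut $0<t<N$ we keep lists $\phi^t,\psi^t$ with threshold $\tau_t$ and matrix $M_t$. At the ends we put $\phi^0=1$, $\psi^N=1$ and $M_N=1$. The cores and their products over subtrees are
$$X^{(t)}(a)=[\phi^{t-1}\otimes e_a,\psi^t]\,M_t^{-1},\qquad B_t(i_{t^-+1},\ldots,i_t)=X^{(t^-+1)}(i_{t^-+1})\cdots X^{(t)}(i_t).$$
A product through an empty list is zero. The current approximation is $x=B_N$. The algorithm will enforce that all entries of the cores have modulus at most $2$, and that
$$\sum_u|B_t(u)_{\alpha\gamma}|\le3\qquad\text{for all }\alpha,\gamma. \tag{2}$$

Let $w_t(u)$ be $\sum_{\alpha,\gamma}|B_t(u)_{\alpha\gamma}|$ plus the uniform probability of $u$. Under (2), the total mass of $w_t$ lies in $[1,W]$. If $t$ has children $t',t''$, then $B_t=B_{t'}B_{t''}X^{(t)}$, so
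$$w_t\le2r\,w_{t'}\otimes w_{t''}.$$
We can therefore sample from the normalized $w_t$ by recursive rejection, with acceptance probability at least $1/(2rW^2)$. The expected cost is $(4rW^2)^D\operatorname{poly}(d,n,r)$.

Let $t$ be a descendant of $m$, lying $l\ge1$ levels below it. The modes $m^-+1,\ldots,t-1$ split into at most $l+2$ complete subtrees. Their roots are the children of $t$ and the left siblings of nodes on the path from $t$ towards $m$. Let $\mu_{m,t}$ be the product of the normalized weights of these subtrees.

For a test $g$ on the modes of the subtree of $m$, the enrichment step is as follows.

> **Enrich$(m,g)$.** For each $t$ with $m^-<t<m$, search $\mu_{m,t}$. For each drawn $u$ and all $a,\gamma,\beta$, offer at cut $t$ the pair
> $$f=\phi^{t-1}_\gamma\otimes e_a,\qquad h=g(u,a,\cdot)\otimes\psi^m_\beta .$$

> **Algorithm 1 (cross method).** Start with empty lists. Perform the following sweep, and restart it after every move.
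> 1. Try all deletions.
> 2. At each cut $0<t<N$, offer every $\phi^{t-1}_\gamma\otimes e_a$ for exchange.
> 3. For $m=1,\ldots,N-1$ and all $\alpha,\gamma$, put $g=\operatorname{sign}B_m(\cdot)_{\alpha\gamma}$, run Enrich$(m,g)$, and offer $\phi^{m^-}_\alpha\otimes g$ for exchange at cut $m$.
> 4. Run Enrich$(N,g_x)$ with the residual test of $x=B_N$.
> 5. Absorb the modes of size one into their neighbours and return $x$.

**Lemma 2.** Let $\delta\le\eta$. Suppose that steps 1 and 2 make no move, that (2) holds for all proper descendants of $m$, and that Enrich$(m,g)$ makes no move. Then for all $\alpha,\beta$,
$$\Big|\sum_u g(u)\,(B_m(u)M_m)_{\alpha\beta}-\langle\phi^{m^-}_\alpha\otimes g\otimes\psi^m_\beta\rangle\Big|\le\frac{\tau_m}{W}.$$

*Proof.* After steps 1 and 2, all lists have length at most $r$ and all entries of the cores have modulus at most $2$. For $m^-\le t<m$, let $L_t=X^{(m^-+1)}\cdots X^{(t)}$, with $L_{m^-}=I$, and put
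$$\Sigma_t=\sum_{u,\gamma}L_t(u)_{\alpha\gamma}\,\langle\phi^t_\gamma\otimes g(u,\cdot)\otimes\psi^m_\beta\rangle .$$
The second term in the lemma is $\Sigma_{m^-}$. The first is obtained from $\Sigma_{m-1}$ by replacing each $\langle\phi^{m-1}_\gamma\otimes e_a\otimes\psi^m_\beta\rangle$ with its estimate. As $L_{m-1}$ is a product over at most two subtrees, this changes the sum by at most $nW^2\eta\le\tau_m/(2W)$. This settles the case of a leaf $m$.

Otherwise, let $t$ lie $l\ge1$ levels below $m$. With $f,h$ as in Enrich,
$$\Sigma_{t-1}-\Sigma_t=\sum_{u,\gamma,a}L_{t-1}(u)_{\alpha\gamma}\,S(u,\gamma,a),$$
$$S(u,\gamma,a)=\langle f\otimes h\rangle-\sum_{\gamma'}X^{(t)}(a)_{\gamma\gamma'}\langle\phi^t_{\gamma'}\otimes h\rangle .$$
Row $\gamma$ of $X^{(t)}(a)$ is $c(f)$. Therefore $|S|\le3r$ and $|S-p(f,h)|\le3r\eta\le\tau_t$. Drawing a string $u$ for which some $|S|$ exceeds $3\tau_t$ would cause an expansion. Such strings therefore have $\mu_{m,t}$-probability at most $\eta$.

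Since $\sum_\gamma|L_{t-1}(u)_{\alpha\gamma}|\le W^{l+2}\mu_{m,t}(u)$, we obtain
$$|\Sigma_{t-1}-\Sigma_t|\le W^{l+2}n_t(3\tau_t+3r\eta)\le4W^{l+2}(32W^4)^{-l}\tau_m .$$
There are at most $2^l$ nodes on level $l$ below $m$. The sum over all $t$ is thus at most
$$4W^2\tau_m\sum_{l\ge1}(16W^3)^{-l}\le\frac{\tau_m}{2W}.\qquad∎$$

**Theorem 1.** Assume (S), (R) and (L), with $\delta\le\eta$ for the $\eta$ in (1). With probability at least $1-\varepsilon$, Algorithm 1 returns a tensor train $x$ of ranks at most $r$ with $\|x_\star-x\|_1\le\varepsilon$. It makes
$$O\big(dr\,(\log(n\kappa/\varepsilon)+\log d\,\log2r)\big)$$
sweeps, at a total cost of $\operatorname{poly}(c,n,\kappa,1/\varepsilon)\,(2r)^{O(\log d)}$.

*Proof.* The bounds on the ranks and on the number of sweeps follow from Lemma 1.

We show by induction on $m$ that (2) holds once step 3 has passed node $m$ without a move. Descendants are treated earlier, so Lemma 2 applies. Take $g=\operatorname{sign}B_m(\cdot)_{\alpha\gamma}$ and $f=\phi^{m^-}_\alpha\otimes g$. Row $\alpha$ of $\sum_ug(u)B_m(u)M_m$ differs from $[f,\psi^m]$ by at most $\tau_m/W+\eta\le2\tau_m/W$ in each entry. Multiply by column $\gamma$ of $M_m^{-1}$. No deletion or exchange took place, so
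$$\sum_u|B_m(u)_{\alpha\gamma}|\le|c(f)_\gamma|+r\cdot\frac{2\tau_m}{W}\cdot\frac2{\tau_m}\le3 .$$

In the last sweep, Lemma 2 with $m=N$ gives $|(g_x,x_\star-x)|\le\tau_N=\varepsilon/\kappa$. The error bound follows from (R).

For the cost, note that every row test is a product of at most $N$ factors, and every column test of at most $D+1$. Each factor is an indicator $e_a$, or a restriction of the sign or the residual test of a stored tensor train. Hence tests are evaluated at polynomial cost. The number of estimates and draws is polynomial in $d,n,r,1/\eta$. The total cost of rejection sampling is controlled by Markov's inequality. ∎

**Remark 2.** For each fixed $r$, the cost is polynomial in $d$. The singular values of the solution do not enter the bounds, because directions that are too weak to be estimated are deleted.

## 4 Alternating minimal entropy method

The factor $(2r)^{O(\log d)}$ comes from the norms of the linear projections. In this section $x_\star=\pi$ is a probability vector, (S) holds with $z=1$, and we project in relative entropy instead. We write $\mu_k$ and $\nu_k$ for the marginals of $\pi$ on prefixes and suffixes at cut $k$. In particular, $\nu_0=\pi$.

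### 4.1 Low-rank distributions in two dimensions

The rank assumption is used only through the following lemma. We fix a cut and let $\|\cdot\|$ be the norm of $L^2(\mu\otimes\nu)$.

**Lemma 3.** Let (L) hold with $\delta\le1$.

(a) Every function $\xi$ satisfies $|\langle\xi\rangle|\le2\sqrt r\,\|\xi\|+5\delta\max|\xi|$.

(b) For a test $H$, put $K(u,w)=\langle H(\cdot,w)\otimes H(u,\cdot)\rangle$. Then $|\langle H\rangle|\le5\delta+r\sqrt{2\|K\|+10\delta}$.

(c) Let $\sigma>0$. Suppose that row tests $f_1,\ldots,f_m$ and column tests $h_1,\ldots,h_m$ satisfy
$$|\langle f_t\otimes h_t\rangle|\ge\sigma+\delta,\qquad |\langle f_s\otimes h_t\rangle|\le\frac{\sigma}{2m}-\delta\quad(s<t).$$
Then $2^m\le(1+8m/\sigma)^r$.

*Proof.* Let $R$ have rank at most $r$, with $\|\pi-R\|_1\le\delta$. Its absolute row sums $\mu'$ satisfy $\|\mu'-\mu\|_1\le\delta$. On rows with $\mu'>2\mu$ we have $\mu'<2(\mu'-\mu)$, so these rows have total norm at most $2\delta$. Set them to zero, and do the same for columns.

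The resulting $R'$ has rank at most $r$, and $\|\pi-R'\|_1\le5\delta$. Let $\mathcal R:L^2(\nu)\to L^2(\mu)$ have kernel $R'/(\mu\otimes\nu)$. By the Schur test its norm is at most $2$. Its Hilbert–Schmidt norm is thus at most $2\sqrt r$, which gives (a).

For (b), let $\mathcal H$ have kernel $H$. The trace of $\mathcal H\mathcal R^*$ is within $5\delta$ of $\langle H\rangle$, and the kernel of $\mathcal H\mathcal R^*\mathcal H$ is uniformly within $5\delta$ of $K$. Hence $(\mathcal H\mathcal R^*)^2$ has norm at most $2(\|K\|+5\delta)$. Since $\mathcal H\mathcal R^*$ has at most $r$ nonzero eigenvalues, (b) follows.

For (c), consider the matrix $(f_s^\top Rh_t)$ and the $2^m$ sums of subsets of its rows. They lie in a ball of radius $2m$ for the maximum norm, within a space of dimension at most $r$. Given two subsets, let $t$ be the largest index in their symmetric difference. Their sums differ by at least $\sigma/2$ in column $t$. Comparing volumes gives the claim. ∎

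### 4.2 Local problem

We choose the parameters in the following order:
$$\gamma=\frac\varepsilon\kappa,\qquad\theta=\frac{\gamma^2}{100nd},\qquad T=\frac{16r}{\theta^3},\qquad\Lambda=\frac{4T}{\theta^2},\qquad\sigma=\Big(\frac{\theta}{4\Lambda r}\Big)^2 .$$
Let $m$ be the least positive integer with $2^m>(1+8m/\sigma)^r$, and put
$$\lambda=\frac{\theta\sigma^2}{128m^2},\qquad V=\sqrt{\frac2{\theta\lambda}},\qquad U=mV,\qquad\eta=\frac{\theta\sigma^2}{20nTU}. \tag{3}$$
These numbers and their inverses are polynomially bounded in $d,n,r,\kappa,1/\varepsilon$. We will use $\lambda V=\sigma/(8m)$. We also use the crude bound $U/\theta\le\Lambda^9$, which follows from $\Lambda>10^{14}$, $1/\sigma\le\Lambda^4$ and $m\le\Lambda^2$.

At each cut $k=0,\ldots,d$ we keep a list $\phi^k$ of at most $m$ row tests, whose first element is the constant $1$. The list $\phi^0$ has no other element.

For $k\ge1$, each row test $f$ of the form $\phi^k_\alpha$ or $\phi^{k-1}_\alpha\otimes e_a$ has a *predictor* $b_f$. This is a column test at cut $k$ that stands in for $\mathbb E_\pi[f\mid w]$. The predictor of the constant is $1$, and all others start from $0$. We collect the predictors of $\phi^k$ in a vector $b^k(w)$, and those of $\phi^{k-1}\otimes e_a$ in a vector $b^{k,a}(w)$.

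At the start of a sweep we draw polynomially many suffixes from each $\nu_k$ and store the values of the predictors at them. These *tables* replace the TT-cores. The average over table $k$ is denoted by $\widehat{\mathbb E}$. Appendix A shows that all such averages used below are within $\eta$ of the expectations under $\nu_k$, uniformly in the prefix.

Define the truncated logarithm and its convex primitive by
$$\ell(z)=\log\max(z,e^{-\Lambda}),\qquad\Gamma(z)=\int_1^z\ell(s)\,ds\ge0 .$$
To every prefix we attach a state vector, starting with $v(\emptyset)=1$. Given $v(u)$ for $u$ of length $k-1$, put
$$C_{ua}=v(u)^\top b^{k,a},\qquad Z_{ua}=\widehat{\mathbb E}\,C_{ua}^++\theta,\qquad F_{ua}=\frac{C_{ua}^+}{Z_{ua}}+\theta,\qquad q(a\mid u)=\frac{Z_{ua}}{\sum_{a'}Z_{ua'}}. \tag{4}$$
Here $C^\pm$ are the positive and negative parts. The next state is found by minimizing the regularized relative entropy
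$$J(v)=\widehat{\mathbb E}\Big[F_{ua}\,\Gamma\big(v^\top b^k/F_{ua}\big)\Big]+\frac\lambda2\|v\|_2^2 . \tag{5}$$

We have $\Gamma(z)\le z\log z-z+1$ for $z>0$, as well as $F_{ua}\ge\theta$ and $\widehat{\mathbb E}F_{ua}\le1+\theta$. At the first unit vector, therefore, $J\le\log(1/\theta)+\theta+\lambda/2<1/\theta-1$. A fixed deterministic routine of polynomial cost (Appendix A) returns a state $v(ua)$ with
$$J(v(ua))\le1/\theta,\qquad\|\nabla J(v(ua))\|_2\le\lambda. \tag{6}$$

The approximation is the probability vector
$$q(i)=\prod_{k=1}^dq(i_k\mid i_1,\ldots,i_{k-1}).$$
It is determined by the tables alone. For a prefix $u$ of length $k\ge1$, put
$$\tilde F_u=v(u)^\top b^k,\qquad\ell_k(u,w)=\ell\big(\tilde F_u(w)/F_u(w)\big),$$
and put $\tilde F_\emptyset=1$. Up to truncation, the projection multiplies the density $F_u$ by $e^{\ell_k}$.

**Lemma 4.** For every prefix $u$ of length $k\ge1$ we have $\|v(u)\|_1\le U$, $|\ell_k|\le\Lambda$ and $F_ue^{\ell_k}\ge\tilde F_u$. Moreover,
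$$\mathbb E_{\nu_k}\big[F_ue^{\ell_k}-\tilde F_u\big]\le\frac\theta T,\qquad\mathbb E_{\nu_k}\tilde F_u^+\le1+\frac32\theta,\qquad\big|\mathbb E_{\nu_k}[b^k_\alpha\,\ell_k]\big|\le\eta+\frac\sigma{4m}. \tag{7}$$

*Proof.* By (6), $\|v(u)\|_2\le V$, so $\|v(u)\|_1\le U$. Also $-\Lambda\le\ell_k\le\log(U/\theta)\le\Lambda$.

For $z\le0$ we have $\Gamma(z)\ge\Lambda|z|$. Hence $\widehat{\mathbb E}\tilde F_u^-\le1/(\theta\Lambda)=\theta/(4T)$. Since $F_ue^{\ell_k}=\max(\tilde F_u,e^{-\Lambda}F_u)$,
$$0\le F_ue^{\ell_k}-\tilde F_u\le\tilde F_u^-+e^{-\Lambda}F_u .$$
Both $\eta$ and $e^{-\Lambda}F_u\le2\Lambda^9e^{-\Lambda}$ are at most $\theta/(4T)$. This gives the first bound.

The gradient of (5) is $\widehat{\mathbb E}[b^k\ell_k]+\lambda v(u)$. By (6), $|\widehat{\mathbb E}[b^k_\alpha\ell_k]|\le2\lambda V$, which gives the third bound.

Multiplying the gradient by $v(u)$ yields $\widehat{\mathbb E}[\tilde F_u\ell_k]\le\lambda V$. As $z\ell(z)\ge z-1$ for all real $z$, it follows that $\widehat{\mathbb E}\tilde F_u\le1+\theta+\lambda V$. Adding $\widehat{\mathbb E}\tilde F_u^-+\eta$ gives the second bound. ∎

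### 4.3 Enrichment in higher dimensions

A column test $h$ at cut $k\ge1$ is *calibrated* if
$$\big|\mathbb E_\pi[(f(u)-b_f(w))\,h(w)]\big|\le3\eta$$
for every predictor $b_f$ at this cut. To *check* $h$, we estimate these expectations. If some estimate exceeds $2\eta$ in modulus, we add $\pm\eta h$ to the corresponding predictor, with the sign of the estimate, and clip the result to $[-1,1]$. Otherwise $h$ is calibrated.

We now carry the residual test backwards through the projections:
$$G_d=e^{\gamma g_q},\qquad G_{k-1}=\min\big(T,\;G_k\,e^{\ell_k}\big). \tag{8}$$
For $u$ of length $k$, let $\chi_k(u,w)$ be the indicator of $C_u(w)>0$.

The *tests of a prefix* $u$ of length $k-1$ are defined as follows. For each of the two functions $H=\chi_k$ and $H=G_{k-1}/T$, they include $H(ua,\cdot)$ at cut $k$ for all $a$, and also $H(u,\cdot)$ at cut $k-1$ if $k>1$. The prefix is *good* if all its tests are calibrated.

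For $j\le k$, let $\rho_{j,k}$ be the distribution of a prefix of length $k$ whose first $j$ indices are drawn from $\mu_j$ and whose other indices are generated by $q$.

> **Algorithm 2 (alternating minimal entropy).** Start with $\phi^k=(1)$. Perform the following sweep, and restart it whenever a predictor or a list changes.
> 1. Draw new tables. They define $q$ by (4)–(6).
> 2. For all $0\le j\le k<d$, search $\rho_{j,k}$ and check the tests of every drawn prefix.
> 3. For $k=1,\ldots,d$, search $\mu_k\otimes\nu_k$. For every drawn $(u,w)$, put $f=\ell_k(\cdot,w)/\Lambda$ and $h=\ell_k(u,\cdot)/\Lambda$. Check $h$. If nothing changes and the estimate of $\langle f\otimes h\rangle$ exceeds $2\sigma$ in modulus, append $f$ to $\phi^k$.
> 4. Return the tables.

**Lemma 5.** If $\delta\le\eta$, the lists never have more than $m$ elements, and Algorithm 2 stops at a cost polynomial in $c,d,n,r,\kappa,1/\varepsilon$.

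*Proof.* When $f$ is appended, $|\langle f\otimes h\rangle|>2\sigma-\eta\ge\sigma+\delta$. At that moment $h$ is calibrated. By the third bound in (7), every earlier element of the list satisfies
$$|\langle\phi^k_\alpha\otimes h\rangle|\le4\eta+\frac\sigma{4m}\le\frac\sigma{2m}-\delta .$$
By Lemma 3(c), fewer than $m$ tests are ever appended at one cut.

When a predictor is updated, the true expectation has the sign of its estimate and modulus above $\eta$. Thus $\mathbb E_\pi(f-b_f)^2$ decreases by at least $2\eta^2-\eta^2$, and clipping does not increase it. Each predictor is therefore updated at most $\eta^{-2}$ times, and there are $O(dnm\eta^{-2})$ sweeps.

It remains to see that the functions created by the algorithm can be evaluated cheaply. Keep the tables of all sweeps. The states, the vector $q$ and the test $g_q$ of any sweep are computed from its tables at polynomial cost. A row test needs, in addition, only the stored values of the predictors at one suffix.

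Consider a column test at cut $k$ created in some sweep. Its value at $w$ depends on the tables of that sweep, one stored prefix, and the values which the predictors at cuts $j\ge k$ then had *on the tails of the same string $w$*. Given $w$, we keep the values of all predictors on all its tails and replay the updates in chronological order. Each update is evaluated once, so the costs of successive sweeps add up and do not multiply. ∎

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\pi$ be a probability vector that satisfies (S) with $z=1$, (R), and (L) with
$$\delta\le\Big(\frac{\varepsilon}{\kappa dnr}\Big)^C .$$
With probability at least $1-\varepsilon$, Algorithm 2 returns a probability vector $q$ with $\|\pi-q\|_1\le\varepsilon$, at a cost polynomial in $c,d,n,r,\kappa,1/\varepsilon$. Entries of $q$ and samples from $q$ are computed at polynomial cost, using state vectors of length $O(r\log(dnr\kappa/\varepsilon))$.

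*Proof.* Choose $C$ so that $\delta\le\eta$ for the $\eta$ in (3). By Lemma 5, we only need to bound the error after a sweep without changes. In such a sweep, the prefixes that are not good have probability at most $\eta$ under each $\rho_{j,k}$ with $k<d$.

*Step 1: passing from one cut to the next.* Let $u$ be a good prefix of length $k-1$, and let $H$ be $\chi_k$ or $G_{k-1}/T$. Consider
$$\big\langle(v(u)^\top\phi^{k-1})\otimes H(u,\cdot)\big\rangle=\sum_a\big\langle(v(u)^\top\phi^{k-1})\otimes e_a\otimes H(ua,\cdot)\big\rangle .$$
Replace the row tests by their predictors, at cut $k-1$ on the left and at cut $k$ on the right. For $k=1$ the left side needs no replacement. Calibration gives
$$\Big|\mathbb E_{\nu_{k-1}}[\tilde F_uH(u,\cdot)]-\sum_a\mathbb E_{\nu_k}[C_{ua}H(ua,\cdot)]\Big|\le3(n+1)\eta U\le\frac\theta{4T}. \tag{9}$$
For $H=\chi_k$, the sum equals $\sum_a\mathbb E_{\nu_k}C_{ua}^+$. The second bound in (7) then yields
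$$\sum_aZ_{ua}\le1+\frac32\theta+\frac\theta{4T}+n\eta+n\theta\le1+2n\theta. \tag{10}$$

*Step 2: an upper bound for the transported test.* For $u$ of length $k$, define
$$Y_k(u)=\theta+\mathbb E_{\nu_k}[\tilde F_u\,G_k(u,\cdot)] .$$
Since $0<G_k\le T$, the first bound in (7) shows that for all $k\ge1$ and all $u$,
$$Y_k(u)\ge\mathbb E_{\nu_k}[F_u\,e^{\ell_k}G_k]\ge0. \tag{11}$$
Apply (9) with $H=G_{k-1}/T$, and use $C_{ua}\le Z_{ua}F_{ua}$ and $0<G_{k-1}\le e^{\ell_k}G_k$. For good $u$, (10) and (11) give
$$Y_{k-1}(u)\le2\theta+\sum_aZ_{ua}Y_k(ua)\le2\theta+(1+2n\theta)\sum_aq(a\mid u)\,Y_k(ua).$$
The other prefixes contribute at most $\eta(\theta+UT)\le\theta$ on average. Hence for $j<k$,
$$\mathbb E_{\rho_{j,k-1}}Y_{k-1}\le3\theta+(1+2n\theta)\,\mathbb E_{\rho_{j,k}}Y_k .$$
At the last cut the suffix is empty, so (7) gives $Y_d\le\theta+(1+2\theta)G_d$. Iterating, we find
$$\mathbb E_{\mu_j}Y_j\le e^{4nd\theta}\big(\mathbb E_{\rho_{j,d}}G_d+4d\theta\big)\le4,\qquad j=0,\ldots,d. \tag{12}$$

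*Step 3: the truncation in (8) loses little.* Write
$$\log G_{k-1}=\log G_k+\ell_k-\xi_k,\qquad\xi_k=\log^+\big(G_ke^{\ell_k}/T\big)\le\Lambda .$$
By (11), (12) and $F_u\ge\theta$, the mean of $G_ke^{\ell_k}$ under $\mu_k\otimes\nu_k$ is at most $4/\theta$. Since $(\log^+z)^2\le z$, we get $\|\xi_k\|\le2/\sqrt{\theta T}$. By Lemma 3(a),
$$\langle\xi_k\rangle\le\theta+5\delta\Lambda\le2\theta .$$

*Step 4: the projections lose little.* Apply Lemma 3(b) to $H=\ell_k/\Lambda$. Drawing a pair with $|K(u,w)|>3\sigma$ in step 3 of the algorithm would cause a change. Therefore $\|K\|\le3\sigma+\sqrt\eta\le4\sigma$, and
$$|\langle\ell_k\rangle|\le\Lambda\big(5\delta+r\sqrt{8\sigma+10\delta}\big)\le4\Lambda r\sqrt\sigma=\theta .$$

*Step 5: conclusion.* Steps 3 and 4 give $\langle\log G_0\rangle\ge\gamma(g_q,\pi)-3d\theta$. In the other direction, use Jensen's inequality and (12) with $j=0$, where $\rho_{0,d}=q$. Together with $G_d\ge1/e$ and Hoeffding's lemma, they give
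$$\langle\log G_0\rangle\le\log Y_0\le4nd\theta+\log\big(\mathbb E_qe^{\gamma g_q}+4d\theta\big)\le(4n+11)d\theta+\gamma(g_q,q)+\frac{\gamma^2}2 .$$
Consequently,
$$\gamma\,(g_q,\pi-q)\le\frac{\gamma^2}2+11nd\theta\le\gamma^2 .$$
By (R), $\|\pi-q\|_1\le\kappa\gamma=\varepsilon$. ∎

**Remark 3.** The predictors are required to be accurate only on the tests that the algorithm generates. The equation itself enters only through (R). Thus Theorem 2 also shows that a low-rank distribution, such as that of a hidden Markov model, can be learned from ordinary samples and any discriminator satisfying (R), without conditional queries.

## 5 Application to nonsymmetric systems

We call a matrix *$s$-sparse* if every row and column has at most $s$ nonzero entries, and their positions and values can be listed in $O(s)$ operations. No tensor structure of the matrix is required.

### 5.1 Stationary master equation

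Let $Q$ be a Markov generator on $[n]^d$, with zero column sums and exit rates at most $\omega$. Let $t_{\rm mix}$ be a known time such that
$$\|e^{t_{\rm mix}Q}(e_i-e_j)\|_1\le1\qquad\text{for all }i,j.$$
Then there is a unique probability vector $\pi$ with $Q\pi=0$. A chain in discrete time corresponds to $Q=P-I$.

**Theorem 3.** Let $Q$ be $s$-sparse, put $\kappa=3(1+2\omega t_{\rm mix})$, and let $\pi$ satisfy (L). Each of the following holds with probability at least $1-\varepsilon$.

(a) If $\delta\le(\varepsilon/(\kappa dnr))^C$, Algorithm 2 finds $q$ with $\|\pi-q\|_1\le\varepsilon$ at a cost of $\operatorname{poly}(d,n,r,s,\kappa,1/\varepsilon)$.

(b) If $\delta$ is at most the $\eta$ in (1), Algorithm 1 finds a tensor train $x$ of ranks at most $r$ with $\|\pi-x\|_1\le\varepsilon$ at a cost of $\operatorname{poly}(n,s,\kappa,1/\varepsilon)\,(2r)^{O(\log d)}$.

*Proof.* The matrix $e^{t_{\rm mix}Q}$ reduces the 1-norm of every zero-sum vector by at least a factor of two. Simulating the chain from any state for time $t_{\rm mix}\lceil\log_2(1/p)\rceil$ gives a draw that can be coupled with an exact draw from $\pi$, except with probability $p$. We include this among the failures of random operations. Thus (S) holds with $z=1$.

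For a zero-sum vector $y$,
$$\tfrac12\|y\|_1\le\|(I-e^{t_{\rm mix}Q})y\|_1\le t_{\rm mix}\|Qy\|_1 .$$
Given $x$, put $a=1-\sum_ix(i)$ and take $y=\pi-x-a\pi$. This gives
$$\|\pi-x\|_1\le|a|+2t_{\rm mix}\|Qx\|_1 .$$
Since $\|Q\|_{1\to1}\le2\omega$, the function
$$g_x=\tfrac13\big(\operatorname{sign}a-\omega^{-1}Q^\top\operatorname{sign}(Qx)\big)$$
is a test. It satisfies
$$(g_x,\pi-x)=\tfrac13\big(|a|+\|Qx\|_1/\omega\big)\ge\|\pi-x\|_1/\kappa .$$
One value of $g_x$ needs at most $s^2$ entries of $x$. Hence (R) holds, and Theorems 1 and 2 apply. ∎

**Remark 4.** By Markov's inequality, $q(i)$ has relative error at most $\sqrt\varepsilon$ outside a set of stationary probability $\sqrt\varepsilon$. We therefore obtain individual stationary probabilities even when they are exponentially small.

**Remark 5.** A chemical master equation with $M$ reactions, truncated to a box by suppressing the jumps that leave it, is $(M+1)$-sparse. For the cascade in [4], $M=2d$ and $\omega=O(dn)$. Theorem 3 reduces the complexity of such a model to its mixing time and the rank of its stationary state. We do not estimate these two quantities here. Monotone conservative discretizations of Fokker–Planck equations are covered in the same way. The spectral discretization used in [4] is not.

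### 5.2 Diagonally dominant systems

**Theorem 4.** Let $B$ be $s$-sparse, with entries of any sign and $\|B\|_{1\to1}\le1-\zeta$, where $0<\zeta<1$. Let $\|y\|_1=1$, and suppose that we can evaluate $y$ and sample from $|y|$. Put $\kappa=2/\zeta$ and
$$x_\star=\zeta(I-B)^{-1}y .$$
Suppose that $x_\star$ satisfies (L), with $\delta$ at most the $\eta$ in (1). Then, with probability at least $1-\varepsilon$, Algorithm 1 finds a tensor train $x$ of ranks at most $r$ with $\|x_\star-x\|_1\le\varepsilon$, at a cost of $\operatorname{poly}(n,s,\kappa,1/\varepsilon)\,(2r)^{O(\log d)}$.

*Proof.* With $\tilde B=B/(1-\zeta)$ we have $x_\star=\sum_{j\ge0}\zeta(1-\zeta)^j\tilde B^jy$. Following von Neumann and Ulam [5], draw $j$ with probability $\zeta(1-\zeta)^j$, and make $j$ steps of the substochastic walk $|\tilde B|$ from a state drawn from $|y|$. Let $z$ be the product of the signs of the entries used, or zero if the walk is killed. This gives (S), with $O(1/\zeta)$ steps per draw on average.

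For $A=I-B$, the function $g_x=\frac12A^\top\operatorname{sign}(\zeta y-Ax)$ is a test, and
$$(g_x,x_\star-x)=\tfrac12\|A(x_\star-x)\|_1\ge\tfrac\zeta2\|x_\star-x\|_1 .$$
This gives (R) with $c=O(s^2)$, and Theorem 1 applies. ∎

## 6 Conclusion

We have shown that residual enrichment leads to globally convergent methods in the natural norm of Markov problems, without symmetrization. For a sparse chain with polynomial mixing time, low rank of the stationary distribution alone is enough to compute it in polynomial time. An ordinary tensor train with no increase of rank is obtained in quasi-polynomial time, and in polynomial time for each fixed rank.

Three questions remain open. First, we do not know whether a tensor train of polynomial rank can be produced in fully polynomial time, or whether Theorem 2 extends to solutions that change sign. Second, sampling makes our bounds polynomial in $1/\varepsilon$, whereas one would like a logarithmic dependence for solutions of exact low rank. Third, our parameters are chosen for the proofs, and we have made no numerical experiments. It would be useful to learn whether the same choice of test functions improves practical TT solvers.

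## Appendix A. Tables and cost of the local problem

**Size of the tables.** The predictors are fixed before the tables are drawn. Section 4 compares table averages with expectations only for the functions
$$(v^\top b^{k,a})^+,\qquad(v'^\top b^k)^\pm,\qquad b^k_\alpha\;\ell\!\left(\frac{v'^\top b^k}{(v^\top b^{k,a})^+/Z+\theta}\right),$$
where $\|v\|_2,\|v'\|_2\le V$ and $\theta\le Z\le U+\theta$. By (4) and (6), the parameters of every prefix lie in these ranges, whatever tables are drawn.

These functions are polynomially bounded. They depend on at most $2m+1$ parameters, with a Lipschitz constant bounded by $e^\Lambda$ times a polynomial. They therefore have a uniform $\eta/3$-net whose cardinality has logarithm $O(m\Lambda)$. By Hoeffding's inequality and the union bound over the net, tables of size $\operatorname{poly}(d,n,r,\kappa,1/\varepsilon)\log(1/p)$ make all the averages $\eta$-accurate with probability at least $1-p$.

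**Solution of the local problem.** The function $J$ in (5) is convex, and its minimizer lies in the ball $\|v\|_2\le V$. Its gradient is Lipschitz with constant $L=me^\Lambda/\theta+\lambda$. Since $\|\nabla J(v)\|_2^2\le2L\,(J(v)-\min J)$, any point with
$$J(v)\le\min J+\frac{\lambda^2}{2L}$$
satisfies (6). The ellipsoid method finds such a point with a number of evaluations of $J$ and $\nabla J$ that is polynomial in $m$ and $\log(LV/\lambda)=O(\Lambda)$. Each evaluation is a sum over one table.
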